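\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}
\title{Counting the kinks in exact unconstrained reformulations\\ of linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program with $n$ nonnegative variables can be solved by minimizing the merit function of Otemissov and Abdikarimova once. That function contains $2n$ terms of the form $\max\{t,0\}^q$, which we call kinks. We ask how many kinks are necessary. We allow auxiliary variables, nested kinks and arbitrary real-analytic operations on the data and the variables, both in the merit function and in the map that recovers the solution.

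For all $n>m\ge1$ we give a linear program with $m$ equations and a bounded optimal set that has the following property. Suppose that a continuously differentiable merit function has bounded level sets and a bounded set of stationary points for this program, and that its stationary points yield optimal solutions for all nearby data. Then at least $n-1$ kinks are present. We also show that $n$ kinks suffice. Boundedness is not needed for convex merit functions that attain their minimum, provided that only rational operations and kinks are used. In particular, no polynomial in the data and the variables is an exact convex reformulation.

These bounds come from a congruence: near this program, the Brouwer degree of an exact system of equations with $\ell<n$ kinks is divisible by $2^{n-1-\ell}$. If all $C^\infty$ operations are allowed, $n-2$ kinks can still be necessary for a convex merit function that reproduces the primal-dual optimal set and satisfies a H\"older error bound.
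\end{abstract}

\section{Introduction}\label{sec:intro}

We study unconstrained reformulations of the primal-dual pair
\begin{align}
\min\; c^Tx &\quad\text{subject to}\quad Ax=b,\;\; x\ge0, \tag{P}\label{eq:P}\\
\max\; b^T\lambda &\quad\text{subject to}\quad A^T\lambda+s=c,\;\; s\ge0, \tag{D}\label{eq:D}
\end{align}
where $A\in\R^{m\times n}$ has full row rank and $1\le m<n$. We fix $A$ and call $d=(b,c)$ the data. Lower bounds in this setting also apply when $A$ is part of the input.

An exact unconstrained reformulation lets us pass a linear program to a general minimization routine, start anywhere and tune no parameter. The standard reformulations of this kind have nonsmooth ingredients. This paper counts how many are needed.

\paragraph{Historical overview.}
The classical exact penalty functions are nondifferentiable \cite{Zangwill}. Bertsekas \cite{Bertsekas} showed that, apart from trivial cases, this cannot be avoided when a penalty term is added to the objective. His theorem leaves room for functions of other forms. For equality constraints, Fletcher \cite{Fletcher} had already found a differentiable exact penalty function with no max operation. Its extensions to inequalities \cite{DiPillo,Glad} are differentiable, but they contain a max operation for each inequality. Similarly, the complementarity functions of Mangasarian \cite{Mangasarian} and Fischer \cite{Fischer} use an absolute value or a square root for each complementary pair. Otemissov and Abdikarimova \cite{OA} recently returned to Bertsekas's question and gave a reformulation of \eqref{eq:P} and \eqref{eq:D} that is exact, convex and twice continuously differentiable.

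\subsection{Reformulations of linear programs}

\paragraph{Penalty reformulation.}
The merit function of \cite{OA} is
\begin{equation}\label{eq:MF}\tag{MF}
\begin{aligned}
f_q(x,\lambda,s)={}&\tfrac12(c^Tx-b^T\lambda)^2+\tfrac12\|Ax-b\|^2+\tfrac12\|A^T\lambda+s-c\|^2\\
&+\frac1{q(q-1)}\sum_{j=1}^n\bigl(\max\{-x_j,0\}^q+\max\{-s_j,0\}^q\bigr),
\end{aligned}
\end{equation}
with $q>2$. If the pair is solvable, the stationary points of $f_q$ are its optimal solutions. Increasing $q$ moves the $2n$ nondifferentiabilities to higher derivatives, but does not remove them.

\paragraph{Barrier and smoothing reformulations.}
Logarithmic barriers and smoothed complementarity equations are real-analytic, and both lead to polynomial-time methods (see \cite{Dai} for the latter). They become exact only in the limit of a parameter.

\paragraph{Squared-variable reformulation.}
Substituting $x_j=u_j^2$ and $s_j=v_j^2$ in the first line of \eqref{eq:MF} gives a polynomial whose zeros solve the pair. Such substitutions introduce stationary points that do not correspond to solutions \cite{Ding,Levin}.

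\subsection{Our contributions}

Could a better construction avoid all three defects, or at least merge the $2n$ max terms into a few? Auxiliary variables make this a delicate question, since minimization can create nonsmoothness. For instance, the minimizer of the convex polynomial $z^4-4bz$ is $b^{1/3}$, which is not differentiable in $b$.

We call a step that forms $\max\{\pm t,0\}^q$ from an earlier quantity $t$ a \emph{kink}. All real-analytic operations are free. A reformulation is \emph{exact} if an optimal solution is recovered from each of its stationary points, or from each zero in the case of a system of equations. Kinks used in the recovery are counted too. Our first three results concern reformulations that are exact for all data near one explicit program with a bounded optimal set.

\begin{enumerate}
\item A continuously differentiable merit function with bounded level sets and a bounded set of stationary points needs at least $n-1$ kinks (Theorem~\ref{thm:merit} and Corollary~\ref{cor:main}). There is one with $n$ kinks (Proposition~\ref{prop:upper}).
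\item The same lower bound holds without boundedness if the merit function is convex and attains its minimum, and the free operations are rational (Theorem~\ref{thm:merit}).
\item The Brouwer degree of a square system of equations with $\ell<n$ kinks is divisible by $2^{n-1-\ell}$ (Theorem~\ref{thm:degree}). Degree $\pm2^{n-\ell}$ is attained. Each kink that is saved is thus paid for by doubling the degree.
\item For strictly convex quadratic programs over $x\ge0$, these statements hold with $n$ in place of $n-1$, and they are sharp (Theorem~\ref{thm:qp}).
\end{enumerate}

\paragraph{Strengths.}
The lower bounds have the following features.
\begin{enumerate}
\item They assume no penalty structure, and the formula may be arbitrarily long.
\item They allow any number of auxiliary variables and a nonlinear recovery map.
\item They allow singular Hessians and nonisolated solutions, both of which occur for $f_q$.
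\end{enumerate}

\paragraph{Weaknesses.}
They also have three limitations.
\begin{enumerate}
\item The free operations must be real-analytic.
\item Outside the convex rational case, a boundedness assumption is required.
\item They concern exact solutions for real data. They give no bound on running time or on approximate reformulations.
\end{enumerate}

\paragraph{Addressing the first weakness.}
Some restriction is necessary. Replacing $\max\{-t,0\}^q$ in \eqref{eq:MF} by a convex $C^\infty$ function whose zero set is $[0,\infty)$ preserves exactness. However, it destroys the H\"older error bound, which is what turns a rate for $f_q$ into a rate for the linear program in \cite{OA}. Theorem~\ref{thm:smooth} allows all $C^\infty$ operations. It shows that a convex merit function that reproduces the optimal set and has such an error bound can still need $n-2$ kinks.

\paragraph{Addressing the second weakness.}
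This restriction is necessary as well. Proposition~\ref{prop:unbounded} gives an exact, convex, real-analytic merit function with no kinks. It is very large, and its auxiliary variables diverge as the data approach a degenerate program.

\paragraph{The method and related work.}
We move the data along a curve $(\tau^{w_1},\dots,\tau^{w_k})$ and expand the solutions in powers of $\tau$. Consistent changes of sign of these powers preserve every analytic identity, and each kink rules out at most half of them. The remaining sign changes turn solutions into other solutions, which we count.

The closest lower bound that we know is Rabin's theorem \cite{Rabin} that verifying $n$ sign conditions takes $n$ tests, even if analytic functions may be tested (see also \cite{Montana}). It concerns explicit computation. In our setting a minimization, or the solution of a nonlinear system, is available for free.

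The sign-changing mechanism is not new. It is the idea behind fans in real algebraic geometry \cite{ABR}, which give congruences modulo powers of two for sums of signs of polynomials. Local degrees of polynomial maps are such sums \cite{PS}. Our contribution is a degree congruence for analytic formulas with kinks and for their gradients, together with the resulting bounds for exact reformulations.

\subsection{Outline}
Section~\ref{sec:conj} develops the sign changes. Section~\ref{sec:lower} proves the congruence and the lower bounds. Section~\ref{sec:examples} gives the matching constructions and the unbounded example. Sections~\ref{sec:summary} and~\ref{sec:future} contain a summary and open questions.

\subsection{Notation and definitions}

We write $t_+=\max\{t,0\}$, applied componentwise to vectors. The norm is Euclidean, $e_j$ is a unit vector and $\mathbf 1$ is a vector of ones. The Brouwer degree of $G$ on a ball $K$ with respect to $0$ is $\deg(G,K)$. We use the same notation for a proper map on $K=\R^N$.

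\begin{definition}\label{def:formula}
A \emph{formula} on an open set is a finite list of real functions on that set, called \emph{entries}. It starts with the coordinate functions and is extended by steps of two kinds.
\begin{enumerate}
\item An \emph{operation} appends $\varphi(y_1,\dots,y_j)$. Here $y_1,\dots,y_j$ are earlier entries, and $\varphi$ is defined on an open set containing all values of $(y_1,\dots,y_j)$.
\item A \emph{kink} takes an earlier entry $t$, its \emph{argument}, and appends finitely many \emph{outputs} of the form $(t)_+^q$ or $(-t)_+^q$ with real $q>0$.
\end{enumerate}
The formula is \emph{smooth}, \emph{analytic} or \emph{rational} if every $\varphi$ is, respectively, $C^\infty$, real-analytic, or a quotient of polynomials whose denominator does not vanish on its domain.
\end{definition}

All entries of a smooth formula are continuous. An absolute value, a maximum of two numbers and a Euclidean norm each take one kink. The function $f_q$ has a rational formula with $2n$ kinks.

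\begin{definition}\label{def:reform}
A \emph{reformulation near $d^0$} is a formula in $(d,z)\in U\times\R^N$, where $U$ is an open ball around $d^0$ and $N$ is arbitrary. Its entries include a \emph{recovery map} $X(d,z)\in\R^n$ and one of the following:
\begin{enumerate}
\item a \emph{system} $G(d,z)\in\R^N$;
\item a \emph{merit function} $F(d,z)$ such that $G:=\nabla_zF$ exists and is continuous in $(d,z)$.
\end{enumerate}
It is \emph{exact on} $K\subseteq\R^N$ if $X(d,z)$ is optimal for \eqref{eq:P} whenever $d\in U$, $z\in K$ and $G(d,z)=0$. It is \emph{exact} if this holds for $K=\R^N$.
\end{definition}

\begin{definition}
The data $d^0$ are \emph{$k$-degenerate} if some primal and dual feasible basis has a basic solution with $x_j=s_j=0$ for exactly $k$ indices $j$.
\end{definition}

\section{Conjugate curves}\label{sec:conj}

Throughout, $\tau>0$ is a parameter. Statements about functions of $\tau$ are meant for all sufficiently small $\tau$.

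\subsection{Expansions and their conjugates}

A set or function is \emph{definable} if it has a first-order description over $\R$ in terms of real constants, $+$, $\times$, $<$, real powers of positive numbers, and real-analytic functions restricted to compact boxes inside their domains. The entries of an analytic formula are definable on every compact box or ball in its domain. The entries of a rational formula on $U\times\R^N$ are definable on that whole set. We use the following known facts without proof.

\begin{theorem}[Miller \cite{Miller}; see also \cite{DM}]\label{thm:omin}
\leavevmode
\begin{enumerate}
\item[(a)] A definable subset of $\R$ is a finite union of points and intervals.
\item[(b)] The boundary of a definable subset of $\R^N$ has dimension less than $N$. Definable maps do not increase dimension, and definable subsets of $\R^N$ of dimension less than $N$ have measure zero.
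\item[(c)] A definable family of nonempty sets $S_\tau$ has a definable selection. If the sets are finite, then for small $\tau$ they are traced out by finitely many definable functions of $\tau$.
\item[(d)] For small $\tau$, a definable real function of $\tau$ equals $\tau^{r_0}\Phi(\tau^{r_1},\dots,\tau^{r_p})$, where $\Phi$ is a convergent power series, $r_0\in\R$ and $r_1,\dots,r_p>0$.
\end{enumerate}
\end{theorem}

By a \emph{series} we mean a formal sum $\sum_\alpha a_\alpha\tau^\alpha$ whose exponents lie in a finitely generated subgroup of $\R$, with finitely many below any bound. Only the $\alpha$ with $a_\alpha\ne0$ count as exponents, and the smallest is the \emph{leading exponent}. Series form a field. A function has a series as its \emph{expansion} if, for every $L$, it differs from $\sum_{\alpha<L}a_\alpha\tau^\alpha$ by $O(\tau^L)$.

By (d), a definable function of $\tau$ is analytic for small $\tau>0$, has an expansion, and is determined by that expansion. If it is positive, it exceeds $\tau^M$ for some $M>0$.

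Let $\Gamma$ be a finitely generated subgroup of $\R$. A \emph{character} is a homomorphism $\chi:\Gamma\to\{\pm1\}$. The \emph{conjugate} of a series with exponents in $\Gamma$ is
\[
\Bigl(\sum_\alpha a_\alpha\tau^\alpha\Bigr)^{\chi}=\sum_\alpha\chi(\alpha)a_\alpha\tau^\alpha .
\]
Conjugation fixes constants and commutes with the field operations. It also commutes with substituting series with positive exponents into a formal power series.

If $f$ is definable and its exponents lie in $\Gamma$, then the conjugate of its expansion is the expansion of a definable function $f^\chi$. To see this, take the representation in (d). Multiply each coefficient of $\Phi$ by $\chi(\alpha)$ if its term contributes a power $\tau^\alpha$ with $\alpha\in\Gamma$, and leave the other coefficients unchanged. The new power series still converges.

For example, conjugation exchanges the solutions $\pm\tau^{1/2}$ of $z^2=\tau$. It also takes the solution $\tau^{1/3}$ of $z^3=\tau$ to the solution of $z^3=-\tau$. In the first case it produces a second solution for the same data, and in the second a solution for different data.

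\subsection{Conjugating a formula}

Fix a smooth formula with $\ell$ kinks on $U\times\R^N$, where $U$ is an open ball around the origin of $\R^k$. We allow $k=0$. Let $\mathbb K$ be the countable subfield of $\R$ generated by the powers $q$ in the kinks. We call real numbers \emph{independent} if they are linearly independent over $\mathbb K$.

A \emph{curve} is a definable map $\gamma(\tau)=(\delta(\tau),z(\tau))$ with $\delta(\tau)\to0$. Unless the formula is rational, we also require $z(\tau)$ to be bounded. A bounded curve has a limit, and its conjugates have the same limit.

\begin{lemma}\label{lem:conj}
Every entry has an expansion along a curve $\gamma$. Let $\Gamma$ be the group generated by the exponents of these expansions. Let $\Gamma_0$ be the subgroup generated by the leading exponents of those kink arguments and outputs whose expansions are nonzero. Let $H$ be the group of characters of $\Gamma$ that equal $1$ on $\Gamma_0$.
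\begin{enumerate}
\item[(a)] For $\chi\in H$, the expansion of each entry along $\gamma^\chi$ is the conjugate of its expansion along $\gamma$.
\item[(b)] The curves $\gamma^\chi$, $\chi\in H$, are distinct and have the same groups $\Gamma$ and $H$.
\item[(c)] If $\Gamma$ contains $p$ independent numbers, then $2^p$ divides $2^\ell|H|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The existence of the expansions, and then (a), follow by induction along the formula. There are three cases.

\emph{An operation along a bounded curve.} The arguments of $\varphi$ converge to a point of its domain, and this point is the same for $\gamma$ and $\gamma^\chi$. The new expansion is obtained by substitution into the Taylor series of $\varphi$ at that point. This commutes with conjugation.

\emph{An operation in a rational formula.} The denominator is a nonzero definable function of $\tau$, so its expansion is nonzero. The new expansion is obtained by field operations.

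\emph{A kink.} If its argument has zero expansion, then so do its outputs, along both curves. Otherwise write the expansion of the argument as $a\tau^\alpha(1+g)$, where $a\ne0$ and $g$ has positive exponents. Depending on the sign of $a$, an output either vanishes or has expansion $|a|^q\tau^{q\alpha}(1+g)^q$. Since $\chi(\alpha)=1$, the argument along $\gamma^\chi$ has expansion $a\tau^\alpha(1+g^\chi)$. The same outputs therefore vanish. Each of the others has expansion $|a|^q\tau^{q\alpha}(1+g^\chi)^q$, which is the required conjugate because $\chi(q\alpha)=1$.

For (b), conjugation does not change exponents, so it does not change $\Gamma$ or $H$. If $\gamma^\chi=\gamma^{\chi'}$, then by (a) the characters $\chi$ and $\chi'$ agree on all exponents of all entries. These generate $\Gamma$, so $\chi=\chi'$.

For (c), the generators of $\Gamma_0$ that come from one kink are $\mathbb K$-multiples of one number. Hence $\Gamma_0$ spans a $\mathbb K$-vector space of dimension at most $\ell$, and $\Gamma/\Gamma_0$ has rank at least $p-\ell$. A finitely generated abelian group of rank $r$ has $2^h$ characters for some $h\ge r$.
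\end{proof}

We also need to conjugate derivatives. Call $(\delta,z)$ a \emph{plain point} if the sign ($-1$, $0$ or $1$) of every kink argument is constant as $z$ varies in a neighbourhood, with $\delta$ fixed. Near a plain point, the entries of an analytic formula are analytic in $z$.

\begin{lemma}\label{lem:deriv}
Let the formula be analytic, let $\gamma$ consist of plain points, and let $\chi\in H$. Then $\gamma^\chi$ consists of plain points. If $y$ is a partial derivative in $z$ of an entry, of any order, then $y(\gamma)$ is definable, its exponents lie in $\Gamma$, and $y(\gamma^\chi)=y(\gamma)^\chi$.
\end{lemma}

\begin{proof}
The entries are now definable along both curves, so their signs are determined by their expansions. By the previous proof, each kink argument has the same constant sign along $\gamma$ and $\gamma^\chi$. According to this sign, replace each output by $t^q$, $(-t)^q$ or $0$. This gives a formula without kinks on an open set. For some $\tau_0>0$, both curves are analytic on $(0,\tau_0)$ and lie in this set, and the two formulas agree along them.

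By the chain rule, each partial derivative of an entry of the new formula is a polynomial in three kinds of quantities: entries, reciprocals of nonzero kink arguments, and partial derivatives of the operations evaluated at their arguments. As in Lemma~\ref{lem:conj}, these are definable along the curves, have exponents in $\Gamma$, and commute with conjugation. So the last assertion holds for the new formula.

Let $t$ be a kink argument whose sign is $0$, viewed as an entry of the new formula. Since $\gamma$ is plain, all derivatives of $t$ in $z$ vanish along $\gamma$. Each of them therefore vanishes along $\gamma^\chi$ for small $\tau$, and by analyticity on all of $(0,\tau_0)$. Hence $t$ vanishes identically in $z$ near $\gamma^\chi(\tau)$, for every $\tau<\tau_0$. Nonzero signs are locally constant by continuity. By induction along the formula, $\gamma^\chi(\tau)$ is plain, and the two formulas agree for nearby $z$ on both curves. Their derivatives in $z$ then agree as well.
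\end{proof}

\section{Lower bounds on the number of kinks}\label{sec:lower}

\subsection{A congruence for the degree}

Keep the setting of Section~\ref{sec:conj}, with $k\ge1$, and fix independent $w_1,\dots,w_k>0$. For $\sigma\in\{\pm1\}^k$ write
\[
\sigma\tau^w=(\sigma_1\tau^{w_1},\dots,\sigma_k\tau^{w_k}),
\]
and write $\tau^w$ when $\sigma=\mathbf 1$. In the next result, the entry $P$ distinguishes the zeros over the positive orthant from those over the other orthants.

\begin{proposition}\label{prop:core}
Consider an analytic formula with $\ell$ kinks. Let $P\ge0$ be an entry, and let $G$ be either a list of $N$ entries or the continuous gradient in $z$ of an entry. Assume the following for small $\tau$.
\begin{enumerate}
\item[(A1)] Either $K$ is a closed ball and $G(0,\cdot)$ has no zero on its boundary, or $K=\R^N$, the formula is rational and all maps $G(\sigma\tau^w,\cdot)$ are proper.
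\item[(A2)] If $\sigma\ne\mathbf 1$ and $z,z'\in K$ satisfy $G(\tau^w,z)=G(\sigma\tau^w,z')=0$, then
\begin{equation}\label{eq:sep}
P(\tau^w,z)<\tau\,P(\sigma\tau^w,z').
\end{equation}
\end{enumerate}
Then $2^k$ divides $2^\ell\deg(G(\tau^w,\cdot),K)$ for small $\tau$.
\end{proposition}

\begin{proof}
\emph{Step 1: approximate zeros.}
Fix $\tau$. By continuity and properness, there is $\eta\in(0,1]$ such that \eqref{eq:sep} holds for all $\sigma\ne\mathbf 1$ and all $z,z'\in K$ with
\[
\|G(\tau^w,z)\|\le\eta,\qquad \|G(\sigma\tau^w,z')\|\le\eta .
\]
The supremum of such $\eta$ is a positive definable function of $\tau$. We may therefore take $\eta=\tau^M$ for some $M>0$.

\emph{Step 2: regular values.}
Choose $w_{k+1},\dots,w_{k+N}>M$ so that all $k+N$ weights are independent. For $a\in\R^N$ put
\[
v_a(\tau)=(a_1\tau^{w_{k+1}},\dots,a_N\tau^{w_{k+N}}).
\]
At plain points let $J=\det D_zG$. Let $E_\tau$ be the image under $G(\tau^w,\cdot)$ of the points of $K$ that are not plain or have $J=0$. Points that are not plain lie on the boundaries of finitely many definable sets. By Theorem~\ref{thm:omin}(b) and Sard's theorem, $E_\tau$ has measure zero.

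By Fubini's theorem, the set $\{\tau:v_a(\tau)\in E_\tau\}$ has measure zero for almost every $a$. This set is definable, so it is then finite. Choose $a$ with nonzero coordinates so that all $2^N$ vectors obtained by changing its signs have this property. Let $\mathcal A$ be the set of these vectors.

\emph{Step 3: the degree as a sum over curves.}
For $a'\in\mathcal A$, the solutions in $K$ of
\[
G(\tau^w,z)=v_{a'}(\tau)
\]
are plain and have $J\ne0$. They form a compact set of isolated points, so they are finite in number. By Theorem~\ref{thm:omin}(c), they lie on finitely many curves $\gamma=(\tau^w,z(\tau))$. Let $\mathcal C$ be the set of these curves for all $a'\in\mathcal A$. By (A1), the degree with respect to $v_{a'}(\tau)$ equals the degree with respect to $0$. Hence
\begin{equation}\label{eq:sum}
2^N\deg(G(\tau^w,\cdot),K)=\sum_{\gamma\in\mathcal C}\sgn J(\gamma).
\end{equation}

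\emph{Step 4: $\mathcal C$ is closed under conjugation.}
Let $\gamma\in\mathcal C$ have groups $\Gamma$ and $H$, and let $\chi\in H$. Then $\gamma^\chi=(\sigma\tau^w,z^\chi)$ with $\sigma_j=\chi(w_j)$. By Lemma~\ref{lem:deriv}, $G(\gamma^\chi)=v_{a''}(\tau)$ for some $a''\in\mathcal A$.

If $K$ is a ball, then $z(\tau)$ converges to a zero of $G(0,\cdot)$, which is interior to $K$. Since $z^\chi$ has the same limit, it lies in $K$.

The functions $P(\gamma)$ and $P(\gamma^\chi)$ either both vanish or have the same leading exponent. So the inequality $P(\gamma)<\tau P(\gamma^\chi)$ is false. Step 1 now forces $\sigma=\mathbf 1$, and thus $\gamma^\chi\in\mathcal C$.

\emph{Step 5: counting.}
By Lemma~\ref{lem:conj}(b), $\mathcal C$ is a disjoint union of orbits $\{\gamma^\chi:\chi\in H\}$ of size $|H|$. If $\beta\in\Gamma$ is the leading exponent of $J(\gamma)$, the orbit of $\gamma$ contributes
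\[
\sgn J(\gamma)\sum_{\chi\in H}\chi(\beta)\;\in\;\{0,\,|H|,\,-|H|\}
\]
to \eqref{eq:sum}. The group $\Gamma$ contains the exponents of $\gamma$ and of $G(\gamma)$, and hence all $k+N$ weights. By Lemma~\ref{lem:conj}(c), $2^{k+N}$ divides $2^\ell$ times the contribution of each orbit. Summing over the orbits and cancelling $2^N$ proves the result.
\end{proof}

\subsection{Systems of equations and merit functions}

A degenerate linear program supplies the entry $P$.

\begin{lemma}\label{lem:lp}
Let $d^0$ be $k$-degenerate. There are affine maps $d(\delta)$ and $\bar x(\delta)$ on $\R^k$, with $d(0)=d^0$, that have the following property for small $\delta$ with no zero coordinate. If $\delta>0$, then $\bar x(\delta)$ is the unique optimal solution of \eqref{eq:P} with data $d(\delta)$. Otherwise $\bar x(\delta)$ is not optimal.
\end{lemma}

\begin{proof}
Let $B$ be the basis, and index $\delta$ by the set $S$ of indices with $x_j=s_j=0$. Put
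\[
b=b^0+\sum_{j\in S\cap B}\delta_jAe_j,\qquad c=c^0+\sum_{j\in S\setminus B}\delta_je_j,
\]
and let $\bar x(\delta)$ be the basic solution for $B$. For $j\in S$, the $j$th basic variable or reduced cost equals $\delta_j$. The other basic variables and reduced costs remain positive. If $\delta>0$, this certifies unique optimality. Otherwise $\bar x(\delta)$ is either infeasible or a nondegenerate vertex with a negative reduced cost.
\end{proof}

\begin{theorem}\label{thm:degree}
Let $d^0$ be $k$-degenerate. Consider a reformulation near $d^0$ given by an analytic formula with $\ell$ kinks. Suppose that it is exact on a closed ball $K$, and that $G(d^0,\cdot)$ has no zero on the boundary of $K$. Then
\[
2^\ell\deg(G(d^0,\cdot),K)\equiv0\pmod{2^k}.
\]
In particular, $\ell\ge k$ if the degree is odd.
\end{theorem}

\begin{proof}
We may assume $k\ge1$. Substitute $d=d(\delta)$ and append the entry
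\begin{equation}\label{eq:Pdef}
P(\delta,z)=\|X(d(\delta),z)-\bar x(\delta)\|^2 .
\end{equation}
This adds no kinks. By exactness and Lemma~\ref{lem:lp}, $P$ vanishes at the zeros in $K$ over $\tau^w$, and is positive at those over $\sigma\tau^w$ for $\sigma\ne\mathbf 1$. So Proposition~\ref{prop:core} applies. The degree is constant for data near $d^0$, which gives the result.
\end{proof}

For merit functions we use a classical fact (see \cite{Amann}). If $f\in C^1(\R^N)$ has bounded level sets $\{f\le\mathrm{const}\}$ and a bounded set of stationary points, then $\nabla f$ has degree $1$ on all sufficiently large balls.

\begin{theorem}\label{thm:merit}
Let $d^0$ be $k$-degenerate. Let $F$ be the merit function of an exact reformulation near $d^0$ with $\ell$ kinks. Then $\ell\ge k$ in each of the following cases.
\begin{enumerate}
\item[(i)] The formula is analytic, and $F(d^0,\cdot)$ has bounded level sets and a bounded set of stationary points.
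\item[(ii)] The formula is rational, and for every $d\in U$ the function $F(d,\cdot)$ is convex and attains its minimum.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), the degree on a large ball is $1$, and Theorem~\ref{thm:degree} applies.

In case (ii), substitute $d=d(\delta)$ and define $P$ by \eqref{eq:Pdef}. For $\epsilon>0$, let $z(\delta,\epsilon)$ be the unique minimizer of $F+\frac\epsilon2\|z\|^2$. As $\epsilon\to0$, it converges to the minimizer of $F$ of least norm. By exactness and Lemma~\ref{lem:lp}, for each $\tau$ we have
\[
P\bigl(\tau^w,z(\tau^w,\epsilon)\bigr)<\tau\,P\bigl(\sigma\tau^w,z(\sigma\tau^w,\epsilon)\bigr)\qquad\text{for all }\sigma\ne\mathbf 1,
\]
once $\epsilon$ is below a positive threshold. This threshold can be taken definable in $\tau$. So the inequalities hold with $\epsilon=\tau^{2Lw_1}$ for a large integer $L$.

Let $\tilde G$ be the gradient in $z$ of $F+\frac12\delta_1^{2L}\|z\|^2$. We have just verified (A2) for $\tilde G$. Each map $\tilde G(\sigma\tau^w,\cdot)$ is the gradient of a strongly convex function, so it is proper and has degree $1$. Proposition~\ref{prop:core} with $K=\R^N$ gives $\ell\ge k$.
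\end{proof}

It remains to choose the program. Let
\begin{equation}\label{eq:hard}
A=\begin{pmatrix}I_m&e_1&\cdots&e_1&-\mathbf 1\end{pmatrix},\qquad b^0=0,\qquad c^0=e_n,
\end{equation}
with $n-m-1$ copies of the column $e_1$. The kernel of $A$ contains a positive vector, and $\lambda=-\mathbf 1/(2m)$ is strictly dual feasible. Hence, for all data near $d^0$, both programs are strictly feasible and have nonempty bounded optimal sets. The first $m$ columns form a basis with $x=0$, $\lambda=0$ and $s=e_n$. Thus $d^0$ is $(n-1)$-degenerate.

\begin{corollary}\label{cor:main}
An exact reformulation near \eqref{eq:hard}, given by an analytic formula, has at least $n-1$ kinks in each of the following cases.
\begin{enumerate}
\item[(a)] It is a merit function that satisfies (i) or (ii) of Theorem~\ref{thm:merit}.
\item[(b)] The map $G(d^0,\cdot)$ is monotone and has a nonempty bounded zero set.
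\item[(c)] It has the form $G=z-T(d,z)$, where $T(d^0,\cdot)$ maps some closed ball into its interior.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:merit}. In (b), let $z^*$ be a zero and take a ball with all zeros in its interior. In (c), let $z^*$ be the centre of the given ball. In both cases the linear homotopy from $G(d^0,\cdot)$ to $z-z^*$ has no zero on the boundary, so the degree is $1$.
\end{proof}

The function $f_q$ satisfies both (i) and (ii), so its $2n$ kinks are optimal up to a factor of about two. Part (a) also excludes every polynomial $F(d,z)$ that is convex in $z$ and attains its minimum, with any rational recovery map. Part (b) applies to convex-concave saddle-point reformulations, and part (c) to fixed-point iterations.

\begin{rem}
Degenerate programs are not the source of the difficulty. The proofs use exactness only at the data $d(\sigma\tau^w)$. For \eqref{eq:hard}, every basic variable and reduced cost of every basis is a nonzero affine function of $\delta$, and so it is nonzero at $\delta=\sigma\tau^w$. Corollary~\ref{cor:main} therefore holds even if exactness is required only for nondegenerate programs.
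\end{rem}

\begin{rem}
A kink whose argument has a nonzero limit along $\gamma$ contributes nothing to $\Gamma_0$. In Theorem~\ref{thm:degree} we may therefore replace $\ell$ by the largest number of kink arguments that vanish together at a zero of $G(d^0,\cdot)$ in $K$. In Theorem~\ref{thm:merit}(i), at least $k$ kinks must meet at a single stationary point.
\end{rem}

\subsection{Smooth operations and error bounds}

We now allow arbitrary $C^\infty$ operations, and assume two further properties of $f_q$. The next result concerns one program at a time, and the merit function need not be differentiable.

\begin{theorem}\label{thm:smooth}
Let the optimal set $\mathcal X$ of the pair \eqref{eq:P}, \eqref{eq:D} be nonempty and have dimension $p$. Let $F$ be a convex function of $z=(x,\lambda,s,y)\in\R^N$, where $y$ is auxiliary, given by a smooth formula with $\ell$ kinks. Assume that
\begin{enumerate}
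\item the set of minimizers of $F$ projects onto $\mathcal X$;
\item on each bounded set there are $C,\theta>0$ with $\|(-x)_+\|+\|(-s)_+\|\le C(F(z)-\min F)^\theta$.
\end{enumerate}
Then $\ell\ge p$. For all $n>m\ge1$ there is a program with bounded $\mathcal X$ and $p=n-2$.
\end{theorem}

\begin{proof}
Since $A$ has full row rank, the polyhedron $\mathcal X$ has a vertex. Choose faces $\mathcal X_0\subset\dots\subset\mathcal X_p$ with $\dim\mathcal X_j=j$. Choose minimizers $z^0,\dots,z^p$ such that $z^0$ projects to $\mathcal X_0$ and $z^j$ projects into $\mathcal X_j\setminus\mathcal X_{j-1}$. For independent $0<w_1<\dots<w_p$, put
\[
\gamma(\tau)=z^0+\sum_{j=1}^p\tau^{w_j}(z^j-z^0).
\]
By convexity, $F(\gamma)=\min F$.

Suppose that $\ell<p$. By Lemma~\ref{lem:conj}, there is $\chi\in H$ with $\gamma^\chi\ne\gamma$, and
\[
F(\gamma^\chi)-\min F=O(\tau^L)\quad\text{for every }L.
\]
Choose $j$ with $\chi(w_j)=-1$. Some coordinate of $(x,s)$ vanishes on $\mathcal X_{j-1}$ and has a value $a>0$ at $z^j$. Along $\gamma^\chi$, this coordinate equals $-a\tau^{w_j}+o(\tau^{w_j})$. This contradicts the error bound.

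For the last assertion, minimize $x_n$ subject to $x\ge0$,
\[
x_1+\dots+x_{n-m}=1,\qquad x_{n-m+i}-x_n=0\quad(i=1,\dots,m-1).
\]
The primal and dual optimal sets are simplices of dimensions $n-m-1$ and $m-1$.
\end{proof}

\subsection{The cost of having no kinks}

Suppose that we accept spurious stationary points, as the squared-variable reformulation does. Then the total number of stationary points must be exponential. Consider the program with $A=(I_m\;\;{-I_m})$ and $c=\mathbf 1$, whose solution is $x^*(b)=(b_+,(-b)_+)$.

\begin{theorem}\label{thm:count}
Let $F(b,z)$ and $X(b,z)$ be real-analytic for $b$ near $0$ and $z\in\R^N$. Suppose that for each such $b$, the function $F(b,\cdot)$ has a stationary point $z$ in a fixed closed ball with $X(b,z)=x^*(b)$. Then there are $b$ arbitrarily close to $0$ for which $F(b,\cdot)$ has at least $2^m$ stationary points.
\end{theorem}

\begin{proof}
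For each $\sigma\in\{\pm1\}^m$, select a curve of such stationary points over $b=\sigma\tau^w$. By Lemmas~\ref{lem:conj} and~\ref{lem:deriv} with $\ell=0$, it has at least $2^m$ conjugates, all consisting of stationary points.

The set of coordinates of $X$ that vanish along the curve determines $\sigma$, and conjugation preserves this set. We thus obtain at least $4^m$ distinct curves. Each lies over one of the $2^m$ curves $\sigma\tau^w$, so at least $2^m$ lie over the same one.
\end{proof}

Suppose in addition that, for such $b$, the function $F(b,\cdot)$ has bounded level sets and finitely many stationary points, all with nonsingular Hessians. The signs of the Hessian determinants then sum to $1$, so at least $2^{m-1}$ of these points are not local minimizers.

\section{Matching constructions and examples}\label{sec:examples}

\subsection{Trading kinks for solutions}\label{sec:trade}

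Fix $0\le\ell\le n$. For $j\le\ell$, introduce a variable $t_j$ and put $x_j=(t_j)_+$ and $s_j=(-t_j)_+$. For $j>\ell$, introduce $u_j,v_j$ and put $x_j=u_j^2$ and $s_j=v_j^2$. With $\lambda$ as a further variable, the square system
\begin{equation}\label{eq:mixed}
Ax-b=0,\qquad A^T\lambda+s-c=0,\qquad u_jv_j=0\quad(j>\ell)
\end{equation}
is exact and has $\ell$ kinks. Its zero set at \eqref{eq:hard} is bounded.

To compute its degree on a large ball, pass to the data $d(\delta)$ with small $\delta>0$. The primal-dual solution is then unique and nondegenerate, so there are $2^{n-\ell}$ zeros. At each of them, a vector in the kernel of the Jacobian leaves the nonbasic $x_j$ and the basic $s_j$ unchanged to first order. Since the basis is nonsingular, this vector is zero.

The maps $(u_j,v_j)\mapsto(-u_j,-v_j)$ preserve orientation and leave \eqref{eq:mixed} unchanged. Their compositions take any zero to any other. All the Jacobian determinants therefore have the same sign, and the degree is $\pm2^{n-\ell}$.

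\subsection{A merit function with $n$ kinks}

Let $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ be the Fischer--Burmeister function \cite{Fischer}, and put $\Psi(x,s)=\sum_j\phi(x_j,s_j)^2$. We recall its standard properties \cite{Geiger,Tseng}. The function $\Psi$ is continuously differentiable and positively homogeneous of degree $2$. It vanishes exactly when $x$ and $s$ are nonnegative and complementary. Moreover,
\[
\nabla_x\Psi^T\nabla_s\Psi\ge0,\qquad |\min\{a,b\}|\le2|\phi(a,b)|.
\]
Let the columns of $Z$ be a basis of $\ker A$. With $z=(\xi,\lambda)$, define
\begin{equation}\label{eq:FB}
x=A^T(AA^T)^{-1}b+Z\xi,\qquad s=c-A^T\lambda,\qquad F=\bigl(1+e^{x^Ts}\bigr)\Psi(x,s).
\end{equation}
The exponential factor serves to make the level sets bounded.

\begin{proposition}\label{prop:upper}
With $X=x$, the merit function \eqref{eq:FB} is exact for all data and has an analytic formula with $n$ kinks. If \eqref{eq:P} and \eqref{eq:D} are strictly feasible, then its level sets and its set of stationary points are bounded.
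\end{proposition}

\begin{proof}
The only kinks are the $n$ square roots. Put $g=x^Ts$ and $\omega=1+e^g$. At a stationary point, $\nabla_xF$ lies in the range of $A^T$ and $\nabla_sF$ lies in $\ker A$. By Euler's identity for $\Psi$,
\[
0=\nabla_xF^T\nabla_sF=\omega^2\,\nabla_x\Psi^T\nabla_s\Psi+e^g\Psi^2\,(2\omega+ge^g)\ge e^g\Psi^2 .
\]
Hence $\Psi=0$, so $x$ is optimal and $F=0$.

Now let $(\hat x,\hat s)$ be strictly feasible, and fix a level set of $F$. On this set $\Psi$ is bounded, so $x$ and $s$ are bounded below. From $(x-\hat x)^T(s-\hat s)=0$ we obtain
\[
g=\hat s^Tx+\hat x^Ts-\hat x^T\hat s\ge C_1\|(x,s)\|-C_2,\qquad C_1>0 .
\]
On the same set $e^g\Psi$ is bounded, so $|\min\{x_j,s_j\}|=O(e^{-g/2})$. This gives
\[
g\le C_3\|(x,s)\|\,e^{-g/2}.
\]
The two inequalities bound $(x,s)$, and hence $z$. All stationary points lie in the level set $\{F\le0\}$, so they are bounded too.
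\end{proof}

For the program \eqref{eq:hard}, the least possible number of kinks under the assumptions of Theorem~\ref{thm:merit}(i) is therefore $n-1$ or $n$.

\subsection{Nonnegative quadratic programs}

The last section of \cite{OA} asks what merit functions are available for
\begin{equation}\label{eq:QP}
\min\;\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad x\ge0 .
\end{equation}
Here we obtain the exact count. Fix a symmetric positive definite $Q$, take $c$ as the data, and read Definition~\ref{def:reform} with \eqref{eq:QP} in place of \eqref{eq:P}.

\begin{theorem}\label{thm:qp}
Theorems~\ref{thm:degree} and~\ref{thm:merit} hold for \eqref{eq:QP} near $c=0$ with $k=n$. Both are sharp. For each $\ell\le n$ there is an exact system with $\ell$ kinks and degree $\pm2^{n-\ell}$, and there is an exact strongly convex merit function given by a rational formula with $n$ kinks.
\end{theorem}

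\begin{proof}
For $c=-Q\delta$, the point $\bar x(\delta)=\delta$ is the unique solution if $\delta>0$. It is infeasible if $\delta$ has a negative coordinate. This replaces Lemma~\ref{lem:lp}, and the proofs of the lower bounds are otherwise unchanged.

For the system, replace the first two equations of \eqref{eq:mixed} by $Qx+c-s=0$, and argue as in Section~\ref{sec:trade}.

For the merit function we use a standard dual of \eqref{eq:QP}. Write $Q=\mu I+LL^T$ with $\mu>0$, and put
\[
X=\mu^{-1}(-c-Lz)_+,\qquad F=\tfrac12\|z\|^2+\tfrac\mu2\|X\|^2 .
\]
This function is strongly convex and continuously differentiable. At its stationary point, $z=L^TX$. Hence $\mu X=(\mu X-(QX+c))_+$, which is the optimality condition for \eqref{eq:QP}.
\end{proof}

\subsection{An unbounded merit function with no kinks}

Boundedness cannot be dropped from Theorem~\ref{thm:merit}(i), even for convex functions. Nor can ``rational'' be replaced by ``analytic'' in (ii).

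\begin{proposition}\label{prop:unbounded}
For each $A$ there is a real-analytic function $F(d,x,y)$, convex in $(x,y)$, with the following property. Whenever \eqref{eq:P} is solvable, $F(d,\cdot)$ attains its minimum, and $x$ is optimal at every minimizer.
\end{proposition}

\begin{proof}
Let $t_1(d),\dots,t_p(d)$ be the basic variables and reduced costs of all bases. They are linear in $d$, and their signs determine which bases are primal and dual feasible. For each sign vector choose such a basis, or an arbitrary basis if there is none. Let $x^*(d)$ be the basic solution for the chosen basis.

Every function on $\{-1,0,1\}^p$ is a polynomial of degree at most $2$ in each variable. Therefore
\[
x^*(d)=\sum_{\nu\in\{0,1,2\}^p}\sgn(a_\nu(d))\,L_\nu(d),\qquad a_\nu=\prod_{i=1}^pt_i^{\nu_i},
\]
for some linear maps $L_\nu$. Define
\[
F=\Bigl\|x-\sum_\nu a_\nu y_\nu L_\nu\Bigr\|^2+\sum_\nu a_\nu^2\Bigl(\sqrt{(1+a_\nu^2)(1+y_\nu^2)}-y_\nu\Bigr).
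\]
This function is real-analytic, and it is convex in $(x,y)$. Its first term can be made zero for any $y$.

If $a_\nu\ne0$, the $\nu$th term of the second sum has the unique minimizer $y_\nu=1/|a_\nu|$. If $a_\nu=0$, then $y_\nu$ is arbitrary. In both cases $a_\nu y_\nu=\sgn a_\nu$. So minimizers exist, and each has $x=x^*(d)$.
\end{proof}

\section{Summary}\label{sec:summary}

Bertsekas showed that a conventional exact penalty function must be nondifferentiable. Otemissov and Abdikarimova showed that, for linear programs, the nondifferentiabilities can be moved to derivatives of arbitrarily high order. We have shown that they cannot be removed or merged into a few.

For analytic formulas, an exact merit function with bounded level sets and a bounded set of stationary points needs $n-1$ kinks in the worst case, and $n$ are enough. The same lower bound holds, without boundedness, for convex merit functions that attain their minimum and have rational formulas. With arbitrary smooth operations, $n-2$ kinks can still be necessary for a convex merit function that reproduces the optimal set and satisfies a H\"older error bound. A system of equations can use fewer kinks, but its degree must then be divisible by a corresponding power of two.

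\section{Future work}\label{sec:future}

Several questions remain open.
\begin{itemize}
\item[-] \textbf{The exact count.} Our bounds for linear programs differ by one. For convex merit functions they leave the range from $n-1$ to $2n$, so we do not know whether \eqref{eq:MF} is optimal in that class.
\item[-] \textbf{Other scalar penalties.} Definition~\ref{def:formula} does not include singular operations such as $t\log|t|$. It would be interesting to prove a linear lower bound that counts every non-analytic function of one variable as a single kink.
\item[-] \textbf{Conic programs.} Diagonal semidefinite programs inherit our lower bounds. For general semidefinite programs, we do not know whether a comparable number of scalar kinks suffices for a convex merit function.
\end{itemize}

\end{document}
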